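# Blind Equalization Under General Conditions: A Sharp Noise Threshold and a Quadratic Memory Bound

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A zero-mean binary source is observed through an unknown linear channel in independent additive noise. Source and noise are jointly ergodic, their distributions are unknown, and only the noise covariances are given. Suppose that no nontrivial filter keeps the source binary, and that a prescribed bounded class of equalizers of order $L$ contains a zero-forcing one with output noise power at most a given $\kappa<1$. Then a search procedure with $O(L)$ operations per sample removes the intersymbol interference almost surely, from every initial setting. For $\kappa=1$ no procedure can do so in general. In contrast, on channels with $L$ branches, a stochastic approximation with continuous mean field on a compact convex set needs order $L^2$ state variables to be free of false stationary points. Order $L^2$ is also enough.**

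## I. Introduction

When training symbols are available, an equalizer with $L$ taps can be adjusted with $L$ registers and $O(L)$ operations per sample. Györfi [10] showed that this recursion needs only the strong law of large numbers to converge from any starting point. He asked [10, Sec. IV] for an equalizer of the same complexity that observes only the channel output, may use the covariances of source and noise, is strongly consistent, and does not run away.

There are two obstacles. First, covariances do not determine the phase of a channel, while higher moments of the output depend on the unknown distributions of source and noise. Second, blind criteria have false stationary points.

For binary sources we remove the first obstacle whenever the zero-forcing signal-to-noise ratio exceeds 0 dB by a known margin, and show that this threshold is sharp. This answers the question, in terms of operations per sample, for stably invertible rational channels within known bounds. The source need only satisfy an identifiability condition that arises even without noise. The procedure contains an exhaustive search, and no rate of convergence is claimed.

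We then show that on channels with $L$ branches the second obstacle is unavoidable for small recursions. No continuous mean field with $o(L^2)$ variables on a compact convex set escapes it.

## II. Blind Equalization for Dependent Observations

The classical blind algorithms ([1], [9]) were designed for independent symbols. With finitely many taps they can have false minima ([4], [14]), and noise moves their minima away from the Wiener solution [21]. Covariances identify a channel with several coprime branches [17], but not a single nonminimum-phase branch.

For dependent discrete sources, consistency was proved by Gamboa and Gassiat [6] without noise, and by Gassiat and Gautherat [7] for noise whose distribution is known up to scale. Noise of unknown distribution can be handled if it has independent components [8]. We know of no earlier consistent estimate when both source and noise have unknown distribution and arbitrary dependence over time.

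Let
$$Z_n=\sum_j h_jY_{n-j}+N_n,\qquad \sum_j\|h_j\|<\infty,\tag{1}$$
where $Z_n,h_j,N_n\in R^s$ and $s$ is the number of branches (sensors, or samples per symbol). Throughout, $Y_n=\pm1$, $EY_n=0$, $EN_n=0$, and $E\|N_n\|^2<\infty$. The processes $Y$ and $N$ are independent of each other, stationary, and jointly ergodic.

An equalizer is an absolutely summable sequence $c$ of vectors. Its output is
$$U_n=\sum_j(c_j,Z_{n-j})=S_n+\xi_n,$$
where $S$ comes from the source and $\xi$ from the noise. Put
$$\sigma^2(c)=E\xi_0^2,\qquad \eta(c)=\inf_{d,\pm}E(S_0\mp Y_{-d})^2,\qquad D(c)=E(|S_0|-1)^2.\tag{2}$$
The noise covariances determine $\sigma^2(c)$. The interference $\eta$ and the dispersion $D$ refer to the unobserved noiseless output.

We call $c$ *zero-forcing* if $c*h=\pm\delta_d$, where $\delta_d$ is the unit pulse at $d$. We call the source *rigid* if the only summable filters $g$ for which $g*Y$ is $\pm1$ valued are the $\pm\delta_d$. Some such condition is needed even without noise: if $g$ is stably invertible and $g*Y$ is binary, then $h$ and $h*g^{-1}$ cannot be distinguished. Section V gives sufficient conditions.

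Fix $\beta>0$, $0<\rho<1$, and $\kappa>0$. Let $\mathcal C$ consist of the equalizers with $\sigma^2(c)\le\kappa$ in one of the following families.

- *Transversal:* $U_n=(V,X_n)$, where $X_n$ holds $L$ coordinates of the observations at fixed lags, and $V\in[-\beta,\beta]^L$.
- *Recursive* ($s=1$): the transfer function is $a(z)/(b(z)b'(1/z))$, with polynomials of degree at most $L$. The coefficients of $a$ lie in $[-\beta,\beta]$. The polynomials $b,b'$ have constant term 1 and reflection coefficients in $[-\rho,\rho]$.

For suitable $\beta$ and $\rho$, the second family contains a delayed inverse of any given rational channel of order at most $L$ with no zeros or poles on the unit circle. The channel need not be minimum phase.

*Theorem 1:* Let $\kappa<1$. There is a procedure, using only $Z$ and the noise covariances, whose successive equalizers $c_k\in\mathcal C$ satisfy
$$\limsup_k D(c_k)\le\frac{21}{1-\kappa}\,\inf\{\eta(c):c\in\mathcal C,\ ES_0^2=1\}\qquad\text{a.s.}\tag{3}$$
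The exceptional event does not depend on the initial setting. In particular, if $\mathcal C$ contains a zero-forcing equalizer and the source is rigid, then almost surely all limit points of $c_k$ are zero-forcing, and $\eta(c_k)\to0$.

The procedure uses $O(L)$ operations per sample on average and $O(L)$ working registers. In the recursive case it also uses a buffer, whose length may tend to infinity arbitrarily slowly.

The bound (3) holds for every channel (1) and has no additive noise term. Section V shows how the exact Wiener filter follows in the zero-forcing case.

*Theorem 2:* For $\kappa=1$ the consistency statement fails for every procedure. More precisely, there are two models with $s=1$, independent symbols, white noise of unit variance, and rational channels of order at most one, such that:

- in both, the zero-forcing equalizer has $\sigma^2=1$;
- any estimate $\hat c$ based on $Z$ satisfies $P\{\eta(\hat c)\ge1/8\}\ge1/2$ in at least one of them.

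One would prefer to replace the search by a recursion
$$\theta_{n+1}=\Pi_\Theta\big(\theta_n+\gamma_nf(\theta_n,Z^{n+1})\big),\qquad V_n=v(\theta_n).\tag{4}$$
Here $\Theta\subset R^m$ is compact and convex, $\Pi_\Theta$ is the projection onto it, and $Z^n$ is a window of observations of any fixed length. The readout $v$ is an arbitrary map.

The mean field is $F(\theta,h)=Ef(\theta,Z^0)$. A point $\theta$ is *stationary* for $h$ if $\theta=\Pi_\Theta(\theta+F(\theta,h))$. These are the rest points of the associated differential equation [13]. For that equation to reach a good equalizer from every initial state, all of them must be good.

Convex costs in the $L$ taps were studied in [19], and a convex cost in order $L^2$ lifted variables in [15]. The next theorem shows that the quadratic order cannot be avoided. Take $s=L$, and for $V\in R^L$ put
$$Q(V,h)=\min_{d,\pm}E\big((V,Z_0)\mp Y_{-d}\big)^2.$$

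*Theorem 3:* Let $L$ be even and $0<\varepsilon<1/2$. Let the symbols be independent and the noise white Gaussian with covariance $\nu^2I$, $\nu>0$. There is a compact set $\mathcal H$ of channels with $L$ branches and $2L$ taps having the following properties.

a) Each channel has a zero-forcing $V$ with $\|V\|^2\le2$, so that $Q(V,h)\le2\nu^2$. The covariance matrix of its noiseless output has all eigenvalues in $[1/3,3]$.

b) Let $F$ be any continuous field on $\Theta\times\mathcal H$, and suppose
$$m<(1-2\varepsilon)^2L^2/4.\tag{5}$$
Then for every readout $v$ there are $h\in\mathcal H$ and a stationary point $\theta$ for $h$ with $Q(v(\theta),h)\ge\varepsilon$.

c) For $m=4L^2+1$ there is a recursion (4) with continuous mean field that has exactly one stationary point for each $h\in\mathcal H$. Its readout there minimizes $Q(\cdot,h)$.

If $2\nu^2<1$, Theorem 1 equalizes all of $\mathcal H$ with $O(L)$ registers. Part b) does not assert that the false point is stable, or that the channels having one form a set of positive measure.

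Related lower bounds are known for convex surrogate losses [16], for indirect elicitation [5], and for continuous parametrizations [2]. Here no convexity of a cost is assumed, and only one of many admissible answers has to be produced.

## III. A Criterion Without Noise Bias

Introduce
$$J(c)=\big|Ee^{i\pi U_0/2}\big|+\big|EU_0^2-\sigma^2(c)-1\big|.\tag{6}$$
The second term fixes the power of the noiseless output. In the first term the noise enters only as a factor, which does not vanish when $\sigma^2<1$.

The lemma below is a stable form of Sakovich's bound on the first zero of a characteristic function (see [18]). Trigonometric costs have been used in equalization before [11], and zeros of characteristic functions have been used to locate independent discrete sources [20]. Independence of the symbols is not needed here.

*Lemma 1:* If $\sigma^2(c)\le\kappa<1$, then
$$D(c)\le\frac{32}{\pi(1-\kappa)}J(c).\tag{7}$$
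If $ES_0^2=1$, then
$$J(c)\le\Big(\frac\pi4+\frac{\pi^2}8\Big)\eta(c).\tag{8}$$

*Proof:* For all real $y$,
$$\cos\frac{\pi y}2+\frac\pi4(y^2-1)\ge\frac18(|y|-1)^2.\tag{9}$$
Indeed, put $|y|=1+u$ and $x=\pi u/2$. The left side equals $x-\sin x+\pi u^2/4$. For $u\ge0$ we have $x-\sin x\ge0$. For $-1\le u<0$ we have $x-\sin x\ge-|x|^3/6\ge-\pi^3u^2/48$, and $\pi/4-\pi^3/48>1/8$.

Applied to $\xi_0$, (9) gives
$$\big|Ee^{i\pi\xi_0/2}\big|\ge E\cos\frac{\pi\xi_0}2\ge\frac\pi4(1-\kappa).\tag{10}$$
By independence, $Ee^{i\pi U_0/2}=Ee^{i\pi S_0/2}\,Ee^{i\pi\xi_0/2}$ and $EU_0^2-\sigma^2(c)=ES_0^2$. Applying (9) to $S_0$, we get
$$\frac{D(c)}8\le\big|Ee^{i\pi S_0/2}\big|+\frac\pi4\big|ES_0^2-1\big|\le\frac{4J(c)}{\pi(1-\kappa)},$$
which is (7).

For (8), write $S_0=Y'+\zeta$ with $Y'=\pm Y_{-d}$. The condition $ES_0^2=1$ gives $EY'\zeta=-E\zeta^2/2$. Use $e^{i\pi Y'/2}=iY'$, $EY'=0$, and $|e^{ix}-1-ix|\le x^2/2$. Then
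$$J(c)\le\big|EY'e^{i\pi\zeta/2}\big|\le\frac\pi2|EY'\zeta|+\frac{\pi^2}8E\zeta^2 .$$
Take the infimum over the sign and $d$. ∎

It remains to minimize $J$ from estimates that may converge arbitrarily slowly. We compare the current point with a trial point, as in statistical search [3]. The comparison errors need not be summable, so the trial points are made to return to every open set with bounded gaps.

Choose $\omega\in R^p$ with $1,\omega_1,\dots,\omega_p$ rationally independent, and put $\tau_k=k\omega\bmod1$.

*Lemma 2:* Let $J$ be continuous on $[0,1]^p$, and let $J_k\to J$ uniformly. Starting anywhere, let $w_{k+1}$ minimize $J_k$ over a finite set containing $w_k$ and $\tau_k$. Then $J(w_k)\to\min J$.

*Proof:* Fix $\delta>0$. The set $O=\{w\in(0,1)^p:J(w)<\min J+\delta\}$ is open and nonempty. By Kronecker's theorem its translates $O-j\omega$, $j\ge0$, cover the torus, so finitely many do. Hence there is an $M$ such that any $M$ consecutive trial points include one in $O$.

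With $e_k=\sup_{j\ge k}\|J_j-J\|_\infty$, the selection rule gives
$$J(w_{k+1})\le\min\{J(w_k),J(\tau_k)\}+2e_k.$$
Iterating from the last visit to $O$, we obtain $J(w_{k+1})\le\min J+\delta+2Me_{k-M+1}$. Let $k\to\infty$, and then $\delta\to0$. ∎

*Proof of Theorem 1:* Map a cube $[0,1]^p$, $p\le3L+1$, affinely onto the box of coefficients. Then divide the resulting filter $c$ by $\max\{1,\sigma(c)/\sqrt\kappa\}$. This defines a map $w\mapsto c(w)$ onto $\mathcal C$, continuous in the $\ell^1$ norm.

Divide time into epochs $I_k=\{n:2^k<n\le2^{k+1}\}$, beginning with $2^k\ge L$. Let $J_k(w)$ be (6) for $c(w)$, with expectations replaced by averages over $I_k$. During epoch $k$, run the two filters $c(w_k)$ and $c(\tau_k)$. At its end, keep the one with the smaller $J_k$. Put $c_k=c(w_k)$.

We claim that $J_k\to J$ uniformly a.s. Write $\|u\|_k^2=2^{-k}\sum_{n\in I_k}|u_n|^2$. The averages in $J_k$ are Lipschitz functions of the output sequence on bounded sets of this norm, uniformly in $k$.

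In the transversal case,
$$\|(V,X)-(V',X)\|_k\le\|V-V'\|\,\|X\|_k,$$
and $\|X\|_k$ is bounded a.s. Thus the $J_k$ are equicontinuous. By the ergodic theorem they converge a.s. on a countable dense set, which proves the claim. Each sample costs two inner products and a bounded number of scalar operations. Computing $\sigma^2$ costs $O(L^2)$ once per epoch.

In the recursive case, cut $I_k$ into blocks of length $B_k$, where $B_k\le k$ is a power of two and $B_k\to\infty$. On each block separately, with zero initial conditions, apply $a(z)$ and $1/b(z)$ forward and $1/b'(1/z)$ backward. This costs $O(L)$ operations per sample.

Let $T_k(g)$ denote blockwise convolution with $g$. It is linear in $g$ and has norm at most $\|g\|_1$ with respect to $\|\cdot\|_k$. The outputs of the cascade are therefore equicontinuous in $w$.

Moreover, for fixed summable $g$ and any square-integrable ergodic sequence $u$,
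$$\|T_k(g)u-g*u\|_k\to0\qquad\text{a.s.}\tag{11}$$
For $g=\delta_j$, the difference vanishes except at a fraction at most $|j|/B_k$ of the times, where it equals $-u_{n-j}$. Its limiting mean square is thus at most $Eu_0^2I_{\{|u_0|>M\}}$ for every $M$. Linearity gives (11) for finite $g$, and approximation in $\ell^1$ gives it in general. Applying (11) to the three factors in turn gives convergence of $J_k$ on a countable dense set, and the claim follows.

In this case $\sigma^2$ is computed once per epoch, with the two infinite impulse responses cut to length $B_k$. This costs $O((L+B_k)^2)$ operations. The error tends to zero uniformly in $w$, so the claim is unaffected.

By Lemma 2, $J(c_k)\to\min_{\mathcal C}J$ for all initial settings on one event of probability one. Now (7) and (8) give (3), with constant $8+4\pi<21$.

If $\mathcal C$ contains a zero-forcing equalizer, every limit point $c$ has $D(c)=0$. For a rigid source this makes $c$ zero-forcing. Compactness of $\mathcal C$ then gives $\eta(c_k)\to0$. ∎

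Lemma 2 permits further competitors. Any faster heuristic may therefore propose a third element of $\mathcal C$ in each epoch without affecting consistency.

*Proof of Theorem 2:* Let $g$ be the all-pass filter $(1/2+z)/(1+z/2)$, with coefficients $1/2,\ 3/4,\ -3/8,\dots$. Let $Y$ and $\tilde Y$ be independent fair coin sequences, and put
$$Z=Y+g*\tilde Y.$$
This is model (1) with channel $\delta_0$, source $Y$, and noise $g*\tilde Y$. It is also model (1) with channel $g$, source $\tilde Y$, and noise $Y$. Both noises are white with unit variance. Both inverse filters are all-pass, so they have $\sigma^2=1$.

Denote the interference in the two models by $\eta_1$ and $\eta_2$. Convolution with $g$ is an isometry of $\ell^2$, and the distance from $g$ to the nearest $\pm\delta_d$ is $(2-2\cdot3/4)^{1/2}$. Hence
$$\sqrt{\eta_1(c)}+\sqrt{\eta_2(c)}\ge1/\sqrt2\qquad\text{for every }c.$$
So $\max\{\eta_1(\hat c),\eta_2(\hat c)\}\ge1/8$ always. Since $\hat c$ has the same distribution in both models, the theorem follows. ∎

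## IV. False Stationary Points

We now prove Theorem 3. The channels below offer up to $r=L/2$ good delays, and the equalizer for each delay reveals one column of an $r\times r$ matrix. A fixed point argument, related to the lemma of Knaster, Kuratowski, and Mazurkiewicz [12], produces a state that is undecided among all $r$ delays. Such a state has to describe most of the matrix.

*The Channels and Part a)*

Let $\Delta$ be the probability simplex in $R^r$, and let $\mathcal B$ be the set of $r\times r$ matrices of operator norm at most one. For $t\in\Delta$ define $a_i,b_i\ge0$ by
$$a_i^2=\frac12\Big(1+\frac{t_i}{\max_jt_j}\Big),\qquad b_i^2=1-a_i^2.$$
For $G\in\mathcal B$, let $h(t,G)$ have the following taps in $R^r\times R^r$, at consecutive delays:
$$a_i(e_i,0),\quad b_i(e_i,0),\quad\frac{(-G^Te_i,\,e_i)}{\sqrt2},\quad\frac{(-G^Te_i,\,e_i)}{\sqrt2},\qquad i=1,\dots,r.$$
Here $e_i$ are the coordinate vectors. These channels form $\mathcal H$.

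For $V=(x,y)$ the noiseless output power is $\|x\|^2+\|y-Gx\|^2$, which lies between $\|V\|^2/3$ and $3\|V\|^2$. If $t_i$ is maximal, then $a_i=1$, and $V=(e_i,Ge_i)$ is zero-forcing. This proves a).

*Part b)*

Suppose $Q(V,h)<\varepsilon$. At the delay of a tap of the second, third, or fourth kind, the error is at least $1/2$, because $1-\sqrt2|u|+u^2\ge1/2$ for all $u$. At a delay with no tap it is at least one. Hence, after changing the sign of $V$ if necessary, there is an $i$ with
$$\|x-a_ie_i\|^2+\|y-Gx\|^2+1-a_i^2<\varepsilon.\tag{12}$$

It follows that $x_i>0$ and $\|x-e_i\|^2<1/2$. The open balls of radius $1/\sqrt2$ around the points $\pm e_j$ are disjoint. Thus the sign and the index $i$ are determined by $V$ alone. Call $i$ the *label* of $V$.

By (12), $a_i^2>1/2$. Since $\|G\|\le1$, (12) also gives
$$\|y-a_iGe_i\|^2\le2(\varepsilon-1+a_i^2)\le2\varepsilon a_i^2.$$
Therefore
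$$t_i>0\qquad\text{and}\qquad\|y/a_i-Ge_i\|^2\le2\varepsilon.\tag{13}$$

Assume now that $Q(v(\theta),h)<\varepsilon$ at every stationary pair $(\theta,h)$. We shall show that (5) fails.

*Step 1: Smoothing the readout.* The stationary pairs form a compact set. Let $\Theta_0$ be its projection to $\Theta$. For $\theta\in\Theta_0$, the set $\{h:Q(v(\theta),h)<\varepsilon\}$ is open and contains every channel for which $\theta$ is stationary. By compactness it also contains every channel having a stationary point in some neighborhood of $\theta$.

Cover $\Theta_0$ by finitely many such neighborhoods. Denote their readouts by $V^j=(x^j,y^j)$, with signs chosen as in (12). Take smooth functions $p_j\ge0$ on $R^m$, supported in these neighborhoods and summing to one on $\Theta_0$. Define a smooth vector $\lambda(\theta)$ and a smooth matrix $\Gamma(\theta)$ by
$$\lambda_i(\theta)=\sum_{j:\ V^j\text{ has label }i}p_j(\theta),\qquad\Gamma(\theta)e_i=r\sum_{j:\ V^j\text{ has label }i}p_j(\theta)\,y^j.$$
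If $(\theta,h)$ is stationary and $p_j(\theta)>0$, then $V^j$ satisfies (13) for $h$. In particular, at a stationary pair,
$$\lambda_i(\theta)>0\quad\text{implies}\quad t_i>0.\tag{14}$$

*Step 2: A fixed point.* Fix an $r\times r$ matrix $T$, and put $A=\operatorname{diag}(a_i)$. On the compact convex set $\Theta\times\Delta\times\mathcal B$ consider the continuous field
$$\Big(F(\theta,h(t,G)),\ -\lambda(\theta),\ (T-\Gamma(\theta))A^{-1}\Big).$$
Apply Brouwer's theorem to the map that adds this field and projects back onto the set. At a fixed point $(\theta,t,G)$, each component of the field lies in the outer normal cone of the corresponding factor.

The first component says that $\theta$ is stationary for $h(t,G)$.

The second says that $t_i>0$ only where $\lambda_i$ is minimal. By (14), the largest $\lambda_i$ is then also the smallest, so all equal $1/r$. Each column of $\Gamma(\theta)$ is therefore a convex combination of vectors satisfying (13). In the Frobenius norm,
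$$\|\Gamma(\theta)A^{-1}-G\|_F^2\le2\varepsilon r.\tag{15}$$

The third says that $G$ maximizes $\operatorname{tr}(\Lambda^TG)$ over $\mathcal B$, where $\Lambda=(T-\Gamma(\theta))A^{-1}$. Take a singular value decomposition $\Lambda=\sum_l\mu_l\,u_lw_l^T$ with all $\mu_l>0$. The maximum equals $\sum_l\mu_l$, so $u_l^TGw_l=1$ for each $l$. Hence $u_l^T(G+\Lambda)w_l\ge1$ for each $l$. With (15) this gives
$$\operatorname{rank}\Lambda\le\|G+\Lambda\|_F^2\le\big(\sqrt{2\varepsilon r}+\sqrt2\,\|T\|_F\big)^2.\tag{16}$$

*Step 3: Counting dimensions.* Put $q=\lfloor2\varepsilon r\rfloor$. By (16), every sufficiently small $T$ has the form
$$T=\Gamma(\theta)+\Lambda A,\qquad\operatorname{rank}(\Lambda A)\le q.$$
The matrices of rank at most $q$ form a finite union of smooth manifolds, each of dimension at most $r^2-(r-q)^2$. A smooth image of a manifold of dimension below $r^2$ has measure zero in $R^{r\times r}$. Consequently
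$$m\ge(r-q)^2\ge(1-2\varepsilon)^2L^2/4,$$
which proves b).

*Part c)*

Let $\phi(Z^0)$ list all monomials of degree at most four in $2L$ consecutive observations, and put $\Phi(h)=E\phi(Z^0)$. This is a polynomial in the $2L^2$ channel coefficients.

We first check that $\Phi(h)$ determines a nonzero $h$ up to sign and delay. Shift $h$ so that its first and last nonzero taps are $h_0$ and $h_l$. Gaussian noise contributes nothing to fourth cumulants. Thus $l$ is the largest lag with $\operatorname{cum}(Z_0,Z_0,Z_l,Z_0)\ne0$, and
$$\operatorname{cum}(Z_0,Z_0,Z_l,Z_j)=-2\,h_0\otimes h_0\otimes h_l\otimes h_j,\qquad0\le j\le l.$$
These tensors fix $h$ up to a real factor whose fourth power is one.

Let $P$ be a matrix with $m=4L^2+1$ rows. Where $\Phi(h)\ne\Phi(h')$, the map
$$(P,h,h')\mapsto P\big(\Phi(h)-\Phi(h')\big)$$
is a submersion. Its zero set there has dimension one less than that of the space of matrices $P$. Hence, for almost every $P$, the vector $P\Phi(h)$ determines $\Phi(h)$.

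Fix such a $P$. Take $f(\theta,z)=P\phi(z)-\theta$, and let $\Theta$ be a ball containing $P\Phi(\mathcal H)$. The only stationary point is $P\Phi(h)$. It determines the function $Q(\cdot,h)$, so $v$ may be defined there as a minimizer of that function. ∎

## V. Examples

*The Wiener Filter Without Training*

Let $s=1$, and assume the hypotheses of the consistency statement in Theorem 1. Let $X_n$ be a window of $L$ consecutive observations, with $R=EX_0X_0^T$ invertible.

If $c$ is zero-forcing, then $U_0=Y'+\xi_0$ with $Y'=\pm Y_{-d}$, and
$$\sin(\pi U_0/2)=Y'\cos(\pi\xi_0/2).$$
Put $\alpha=E\cos(\pi\xi_0/2)$, which is at least $\pi(1-\kappa)/4$ by (10). Split $X_0$ and $U_0$ into signal and noise. Independence and $EY'=0$ give
$$EX_0\sin(\pi U_0/2)=\alpha\,EX_0Y',\qquad EU_0\sin(\pi U_0/2)=\alpha.\tag{17}$$
Thus a sinusoidal slicer supplies the right side of the Wiener–Hopf equation exactly, whatever the distributions of source and noise.

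Let $W_k$ be the ratio of the two averages corresponding to (17), taken over $I_k$ with the filter $c_k$. Let $R_k$ be the Toeplitz matrix of sample covariances over $I_k$. The averages converge uniformly over $\mathcal C$, by the argument used for $J_k$. Therefore
$$R_k^{-1}W_k-R^{-1}EX_0Y'\to0\qquad\text{a.s.},$$
where the sign and delay in $Y'$ are those attaining $\eta(c_k)$. Levinson's algorithm solves the system once per epoch with $O(L^2)$ operations and $O(L)$ registers, so the order of complexity is unchanged.

*Dependent and Coded Sources*

A source is rigid if every finite string has positive probability. Indeed, if $g*Y$ is binary, then by continuity $|\sum g_jy_j|=1$ for every sign sequence $y$. Hence $\sum|g_j|=1$ and $\sum g_j^2=1$, so $g=\pm\delta_d$.

A source is also rigid if any four symbols are independent. In that case the variance of $(g*Y)_0^2$ equals $4\sum_{i<j}g_i^2g_j^2$, which must vanish. This covers a stream of independent, uniformly chosen words from a linear block code of dual distance at least five, with random block phase.

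*Gaussian Noise of Any Power*

For Gaussian noise, (10) can be replaced by $Ee^{i\pi\xi_0/2}\ge e^{-\pi^2\kappa/8}$. Theorem 1, with a different constant in (3), and the Wiener filter result then hold for every finite $\kappa$. The threshold in Theorem 2 is thus the price of knowing only the noise covariances.

*Convex Costs*

Let $C(\theta,h)$ be continuous on $\Theta\times\mathcal H$ and convex in $\theta$. Put
$$F(\theta,h)=\arg\min_{\theta'\in\Theta}\big\{C(\theta',h)+\|\theta'-\theta\|^2\big\}-\theta.$$
This field is continuous, and its stationary points are the minimizers of $C$. By Theorem 3, if all minimizers can be decoded into equalizers with error below $\varepsilon$, the cost has at least $(1-2\varepsilon)^2L^2/4$ variables. This holds for every parametrization and every decoding rule.

*Procedures Continuous in the Data*

Suppose the state $\theta_n\in R^m$ is a continuous function of the first $n$ observations. Gains, windows, and update rules may change with time. Fix $n$ and any realization of source and noise, so that $\theta_n$ becomes a continuous function of $h$.

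Apply Theorem 3 to $F(\theta,h)=\theta_n(h)-\theta$ on a ball containing $\theta_n(\mathcal H)$. Under (5), some channel has $Q(v(\theta_n(h)),h)\ge\varepsilon$. Hence no sample size, and no realization of source and noise, makes such a procedure succeed on all of $\mathcal H$ at once.
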